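# Correctness of Well-Formed Proof Trees for SLDNF Resolution: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Decker's theorem that a safe proof tree for a normal program yields an SLDNF refutation. The computed answer agrees with the output of the tree on the variables of the query and of the initial substitution. We make explicit three well-formedness conditions that the original proof uses tacitly. They concern new variables, unfolding and the restriction of substitutions, and the printed statement is false without them. Our proof replaces the composition of SLDNF trees by an implication between failing goals.

## 1 Introduction

When a knowledge base changes, its integrity constraints have to be checked again. Decker [1994] proposed to store a proof of each constraint and to repair it after an update. The stored object is a *proof tree*, a finite AND-OR tree annotated with sets and tuples of substitutions. The method rests on his correctness theorem (Satz 6.2.1), which says that a safe proof tree certifies an SLDNF refutation and its computed answer.

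The difficulty lies below the negations, where finite failure has to be established. The original proof identifies every set of substitutions there with the exact answer set of a family of incomplete SLDNF trees. This requires a theory of composition for such trees. We use a different statement about a node $k$:

> If a goal $C$ fails under every output of $k$, then $k\wedge C$ fails under every input of $k$.

Such statements compose by transitivity of implication, so no answer set has to be calculated.

### 1.1 Outline

- Section 2 recalls SLDNF resolution.
- Section 3 describes earlier work.
- Section 4 shows the argument on an example.
- Section 5 defines proof trees, proves the theorem and explains the well-formedness conditions.
- Section 6 concludes.

### 1.2 Scope of the work

As in the original, the normal program, the query and the initial substitution are arbitrary. Function symbols, recursion and non-ground answers are allowed. The tree may stop at any atom and may treat the literals of a body in any order.

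We depart from the printed statement in two respects. The tree must be well-formed in the sense of Definition 5.2. Its output is compared with the computed answer only on the variables of the query and of the initial substitution. Section 5.3 gives counterexamples to the literal statement in both respects. For the ground trees used in integrity checking, it also recovers literal equality.

## 2 Foundations

Fix a normal program $D$, that is, a finite set of clauses $H\leftarrow B$ with $H$ an atom and $B$ a goal. A *goal* is a finite conjunction of literals, whose order is immaterial. The empty goal is $\Box$. For a substitution $\sigma$, the set $\mathit{var}(\sigma)$ consists of the variables it binds and the variables in the terms assigned to them.

As in [Decker, 1994, §6.2.1], most general unifiers (mgus) are idempotent. An idempotent mgu of two atoms contains only variables of those atoms [Apt, 1997, Ch. 2]. This is the only outside fact used in the proof.

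**Definition 2.1 (SLDNF resolution).** The following notions are defined by simultaneous induction.

1. A *step* leads from $A\wedge C$ to $(B\wedge C)\mu$, where $H\leftarrow B$ is a variant of a clause of $D$ and $\mu$ is an mgu of $A$ and $H$. A step also leads from $\neg A\wedge C$ to $C$, with the identity $\epsilon$ as unifier, if $A$ is ground and fails.
2. A *derivation* $G\Rightarrow G'$ is a finite sequence of steps whose variants share no variable with $G$ or with one another. Its *answer* is the composition of its unifiers, restricted to $\mathit{var}(G)$. If $G'=\Box$, it is a *refutation*, and its answer is a *computed answer* for $G$.
3. An *incomplete tree* for $G$ is a finite tree with root $G$ whose branches are derivations. Each node either is an *open leaf* or has a selected literal. A selected atom gives one child for each clause whose head, renamed apart, unifies with it. A selected literal $\neg A$ is ground, and either $A$ fails (one child) or $A$ has a refutation (no child).
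4. A goal *fails* if it has an incomplete tree without open leaves.

As in the original proof, the selected literal may be chosen freely at each node.

**Lemma 2.2.**

(a) *Take a derivation or incomplete tree for $G$ whose variants share no variable with $C$. Carrying $C$ along unselected gives one for $G\wedge C$, in which a node $G'$ reached with answer $\theta$ becomes $G'\wedge C\theta$. Every derivation from $G\wedge C$ that never selects from $C$ arises in this way.*

(b) *If $G$ fails, then so does $G\wedge C$.*

(c) *If all open leaves of an incomplete tree for $G$ fail, then $G$ fails.*

**Proof.** (a) The applicable clauses and their unifiers depend only on the selected literal. The unifiers contain only variables of $G$ and of the variants. Hence their composition acts on $C$ as its restriction $\theta$ does.

(b), (c) In a tree without open leaves, the variables of the variants can be renamed bijectively to avoid any given finite set. This does not change the root. After such a renaming, (b) follows from (a), and (c) follows by attaching the failed trees at the open leaves. ∎

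## 3 Existing approaches

### 3.1 Überprüfung von Integritätsbedingungen in Deduktiven Datenbanken

*Stefan Decker*

Proof trees and the theorem are due to Decker [1994], and we know of no proof other than his. It occupies his Chapter 5 and Section 6.2.4, about twenty pages with examples. It has four stages:

1. Define the composition of an incomplete tree with an indexed family of incomplete trees.
2. Show, in five cases, that the result is an incomplete tree.
3. Calculate the answer set of a composition.
4. Prove a four-part invariant that identifies the negative annotations with such answer sets.

### 3.2 Big-step and small-step Horn clause derivations

*J. P. Gallagher, M. Hermenegildo, J. Morales, P. Lopez-Garcia and L. Rustenholz*

For Horn clauses, passing from tree-shaped proofs to linear derivations is a familiar induction. A recent account is [Gallagher et al., 2026, Theorem 7]. That theorem concerns success and uses clause instances. It does not cover finite failure or computed answers.

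### 3.3 Separation Logic for Small-step Cminor

*Andrew W. Appel and Sandrine Blazy*

Appel and Blazy [2007, Definition 8] read a Hoare triple as an implication between continuations. If the postcondition makes a continuation safe, then the precondition makes the command followed by that continuation safe. Our invariant has this form, with finite failure in place of safety.

### 3.4 Discussion

Continuations are also an established tool in the semantics of Prolog [de Bruin and de Vink, 1989]. Incomplete SLDNF trees appear in partial evaluation [Lloyd and Shepherdson, 1991], and recording an answer in an extra literal goes back to Green [1969]. With Decker's proof we share the induction on the proof tree, the carrying along of unselected literals and the concatenation of successful derivations.

Our contribution is to apply the continuation invariant to the negative nodes. The composition operator, the calculation of its answers and the exact description of the annotations are then no longer needed.

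## 4 An example

Let $D$ consist of the facts $\mathit{used}(a)$, $\mathit{used}(b)$, $\mathit{stock}(a)$, $\mathit{stock}(b)$ and the rule

$$\mathit{bad}\leftarrow \mathit{used}(x)\wedge\neg\mathit{stock}(x).$$

A proof tree for the constraint $\neg\mathit{bad}$ records three sets of substitutions along the body of the rule. Beside each we write the goal that remains.

| Position | Substitutions | Remaining goal |
|---|---|---|
| start | $\epsilon$ | $\mathit{used}(x)\wedge\neg\mathit{stock}(x)$ |
| after the first literal | $\{x/a\},\ \{x/b\}$ | $\neg\mathit{stock}(x)$ |
| end | none | $\Box$ |

In each line the goal fails under every listed substitution. This is vacuous in the last line. It holds in the middle line because both $\mathit{stock}$ atoms have refutations. It holds in the first line because resolving $\mathit{used}(x)$ leads to the middle line. So $\mathit{bad}$ fails, and $\neg\mathit{bad}$ has a refutation. The general proof reads every negative node backwards in the same way.

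## 5 Representing proofs by proof trees

### 5.1 Syntactic definition of a proof tree

**Definition 5.1 (Safe proof tree).** A *safe proof tree* for a goal $W$ with initial substitution $\sigma_0$ is a finite tree in which AND-nodes and OR-nodes alternate. AND-nodes are labelled by goals and OR-nodes by atoms. We write a node for its label.

Each node $k$ is *positive* or *negative*, and has inputs $\mathit{In}(k)$ and outputs $\mathit{Out}(k)$. At a negative node these are sets of substitutions. At a positive node they are tuples of equal length, and an input and an output in the same position form a *row* $(\sigma,\tau)$. The root is the positive AND-node $W$, with input tuple $\langle\sigma_0\rangle$. The nodes satisfy the following conditions.

1. **AND-nodes.** The node is $k=L_1\wedge\dots\wedge L_m\wedge E$, where $E$ is empty if $k$ is positive. Its children are the atoms $A_1,\dots,A_m$ of the literals $L_1,\dots,L_m$. The child $A_i$ has the polarity of $k$ exactly when $L_i=A_i$. There are $\mathit{In}(k)=S_0,S_1,\dots,S_m=\mathit{Out}(k)$ such that:
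   - If $L_i=A_i$, then $\mathit{In}(A_i)=S_{i-1}$ and $\mathit{Out}(A_i)=S_i$.
   - If $L_i=\neg A_i$ and $k$ is positive, then $\mathit{In}(A_i)$ is the set of entries of $S_{i-1}$, $\mathit{Out}(A_i)=\emptyset$ and $S_i=S_{i-1}$.
   - If $L_i=\neg A_i$ and $k$ is negative, then the inputs of $A_i$ lie in $S_{i-1}$, and $S_i$ is obtained by removing them.

   In the last two cases $A_i\sigma$ is ground for every input $\sigma$ of $A_i$ (*safety*).

2. **Inner OR-nodes.** Each child of $A$ has the polarity of $A$. It has the form $B\alpha$, where $H\leftarrow B$ is a variant of a clause and $\alpha$ is an mgu of $A$ and $H$. The node comes with a set $Z_A$ of variables, and $\bar\tau$ denotes the restriction of $\tau$ to $Z_A$.
   - If $A$ is positive, its rows are, in some order, the pairs $(\sigma,\bar\tau)$ with $(\sigma,\tau)$ a row of a child.
   - If $A$ is negative, every child has input set $\mathit{In}(A)$, and $\mathit{Out}(A)$ consists of the $\bar\tau$ with $\tau$ an output of a child.

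3. **OR-leaves.**
   - If $A$ is positive, each row is $(\sigma,\sigma\theta)$, where $\theta$ is the answer of a given refutation of $A\sigma$.
   - If $A$ is negative, each input $\sigma$ comes with an incomplete tree for $A\sigma$. The outputs are all $\sigma\theta$ with $\theta$ the answer of a branch of that tree ending in an open leaf.

These are the conditions of [Decker, 1994, Definitions 6.2.8 and 6.2.9]. We have dropped his non-redundancy requirements, such as $S_{i-1}\not\subseteq S_i$. We also allow empty bodies and any $Z_A$, whereas he takes $Z_A=\mathit{dom}(\mathit{In}(A))\cup\mathit{var}(A)$.

Let $V(k)$ consist of $\mathit{var}(\sigma_0)$ and the variables in the labels of $k$ and its ancestors. The *variants of an OR-node* are those that form its children or, at a leaf, those used in the steps of its refutations or trees.

**Definition 5.2 (Well-formed proof tree).** A proof tree is *well-formed* if it satisfies the following.

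- **(N) New variables are new.** The variants of an OR-node share no variable with $W$, with $\sigma_0$ or with the variants of another OR-node.
- **(U) Unfolding loses nothing.** At an inner OR-node $A$, each $\alpha$ binds only variables of $H$, so that $H\alpha=A$. If $A$ is negative, it has one child for every clause whose head, renamed apart, unifies with $A$.
- **(R) Restriction forgets only local variables.** At an inner OR-node $A$, every output $\tau$ of a child agrees with $\bar\tau$ on $V(A)$.

### 5.2 Correctness results

**Lemma 5.3 (Continuations).** *Let $k$ be a node of a well-formed safe proof tree, and let $C$ be a goal with $\mathit{var}(C)\subseteq V(k)$.*

(+) *If $k$ is positive and $(\sigma,\tau)$ is a row of $k$, then there is a derivation $(k\wedge C)\sigma\Rightarrow C\tau$ whose variants come from the subtree rooted at $k$.*

(−) *If $k$ is negative and $C\tau$ fails for every output $\tau$ of $k$, then $(k\wedge C)\sigma$ fails for every input $\sigma$ of $k$.*

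**Proof.** Labels get their variables from $W$ and from the variants of their ancestors. Substitutions pass through the tree in depth-first, left-to-right order and gain variables only at leaves. So every variable in $V(k)$ or in an input of $k$ comes from $W$, from $\sigma_0$ or from an OR-node visited before $k$. By (N),

$$\text{the variants in the subtree of }k\text{ avoid }V(k)\text{ and the inputs of }k.\tag{1}$$

By (N) and (1), the concatenations below meet the variable condition for derivations. We use induction on the height of $k$.

*OR-leaf $A$.* By (1), Lemma 2.2(a) lets us carry $C\sigma$ through the given refutation or tree for $A\sigma$. A refutation becomes a derivation $(A\wedge C)\sigma\Rightarrow C\sigma\theta$, which proves (+). In a tree, every open leaf becomes $G'\wedge C\sigma\theta$ with $\sigma\theta\in\mathit{Out}(A)$. These goals fail by the hypothesis and Lemma 2.2(b). Lemma 2.2(c) gives (−).

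*Inner OR-node $A$.* Let $\sigma$ be an input, and let $B\alpha$ be a child formed from $H\leftarrow B$. Let $\mu$ be the restriction of $\alpha\sigma$ to $\mathit{var}(H)$. By (U) and (1),

$$H\mu=A\sigma=A\sigma\mu,\qquad B\mu=B\alpha\sigma,\qquad C\sigma\mu=C\sigma.$$

Any unifier $\lambda$ of $H$ and $A\sigma$ satisfies $H\lambda=H\mu\lambda$, and hence $\lambda=\mu\lambda$. So $\mu$ is an idempotent mgu, and there is a step

$$(A\wedge C)\sigma\ \Rightarrow\ (B\alpha\wedge C)\sigma.\tag{2}$$

Apply the induction hypothesis to the children with the same $C$, noting that $C\bar\tau=C\tau$ by (R). For (+), follow (2) by the derivation for the child that supplies the row. For (−), all right-hand sides of (2) fail. A renamed head that unifies with $A\sigma$ also unifies with $A$, so by (U) these steps cover every applicable clause. Lemma 2.2(c) gives (−).

*AND-node $k$.* Put $C_i=L_{i+1}\wedge\dots\wedge L_m\wedge C$ for $0\le i\le m$. The variables of $C_i$ lie in $V(k)$, so $C_i$ is an admissible continuation at every child.

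For (+), let $\sigma=\rho_0,\dots,\rho_m=\tau$ be the entries of $S_0,\dots,S_m$ in the position of the row. It suffices to concatenate derivations $C_{i-1}\rho_{i-1}\Rightarrow C_i\rho_i$, which we obtain as follows.

- If $L_i=A_i$, use (+) for $A_i$ with continuation $C_i$.
- If $L_i=\neg A_i$, use (−) for $A_i$ with continuation $\Box$. Its hypothesis is vacuous, so the ground atom $A_i\rho_{i-1}$ fails. One step removes its negation, and $\rho_i=\rho_{i-1}$.

For (−), we show for $i=m,\dots,0$ that $C_i\rho$ fails for all $\rho\in S_i$. For $i=m$ this is the hypothesis. Assume it for some $i\geq1$, and let $\rho\in S_{i-1}$.

- If $L_i=A_i$, use (−) for $A_i$ with continuation $C_i$.
- If $L_i=\neg A_i$ and $\rho\in S_i$, use Lemma 2.2(b).
- Otherwise $L_i=\neg A_i$ and $\rho$ is an input of $A_i$. By (+) with continuation $\Box$, the ground atom $A_i\rho$ has a refutation. So $C_{i-1}\rho$ fails on selecting $L_i\rho$.

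Finally, Lemma 2.2(b) adds the omitted literals $E$ to $C_0$. ∎

**Theorem 5.4 (Correctness).** *Let $D$ be a normal program, $W$ a goal and $\sigma_0$ a substitution. Suppose a well-formed safe proof tree for $W$ with initial substitution $\sigma_0$ has output $\langle\tau\rangle$ at its root. Then $D\cup\{\leftarrow W\sigma_0\}$ has an SLDNF refutation with a computed answer $\theta$ such that*

$$x\tau=x\sigma_0\theta\qquad\text{for all }x\in\mathit{var}(W)\cup\mathit{var}(\sigma_0).$$

**Proof.** List these variables as $x_1,\dots,x_r$, and put $M=\mathit{ans}(x_1,\dots,x_r)$ with a new predicate symbol $\mathit{ans}$. Lemma 5.3 gives a derivation $(W\wedge M)\sigma_0\Rightarrow M\tau$. No clause defines $\mathit{ans}$, so this atom is never selected. By Lemma 2.2(a), deleting it leaves a refutation of $W\sigma_0$ whose answer $\theta$ satisfies $M\sigma_0\theta=M\tau$. ∎

### 5.3 Relation to the printed statement

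Nothing in this subsection is needed for the proof.

**The conditions.** Condition (N) spells out the phrase "new variables" in Decker's definitions. His proof uses (U) and (R) tacitly. At a negative OR-node it takes the goals $B\alpha\sigma$ to be exactly the resolvents of $A\sigma$, and it retains the bindings of all variables of $A\sigma$ (Lemma 6.2.2, case 2a).

His printed definitions do not guarantee this. Each of the following examples has a safe proof tree under those definitions, although $W\sigma_0$ has no refutation. In each, the program contains the facts $q(a)$ and $r(b)$.

1. *The first half of (U) is violated.* Add $p(a)\leftarrow q(a)$, and take $W=p(x)$ and $\sigma_0=\{x/b\}$. The child $q(a)$ succeeds, and the binding $x/a$ in $\alpha$ is never checked.
2. *The second half of (U) is violated.* Add the fact $p$ and the rule $p\leftarrow q(y)\wedge r(y)$, and take $W=\neg p$ and $\sigma_0=\epsilon$. Decker forms children only from rules with nonempty bodies. The one child carries the sets $\{\epsilon\},\{\{y/a\}\},\emptyset$, and the fact $p$ is overlooked.
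3. *(R) is violated.* Add $p(u)\leftarrow q(u)$, and take $W=p(x)\wedge r(y)$ and $\sigma_0=\{x/y\}$. The child $q(x)$ returns $\{x/a,y/a\}$. Restriction to $\{x\}$ discards $y/a$, after which $r(y)$ binds $y$ to $b$.

**When they hold.** In Decker's deductive databases (Definition 2.7.20), facts and rules define different predicates, and the arguments of rule heads are variables. Taking these to be distinct, and letting $\alpha$ bind them, gives (U).

Condition (R) holds whenever $Z_A\supseteq V(A)$. Given (N), it also holds for Decker's $Z_A$ if all inputs and outputs are ground substitutions. In that case a leaf binds only variables of its label, and a variable of $V(A)$ occurs in a label below $A$ only if it occurs in $A$. This covers his standard proof trees with initial substitution $\epsilon$, which are used for integrity checking.

**The conclusion.** Decker writes $\tau=\sigma_0\theta$. In the ground case just described, both sides bind only variables of $W$ and $\sigma_0$, so Theorem 5.4 gives this equality literally.

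In general, auxiliary variables have to be disregarded. Take the facts $s(f(u))$ and $t(f(a))$, with $W=s(x)\wedge t(x)$ and $\sigma_0=\epsilon$. The output is $\{x/f(a),u/a\}$, but a computed answer for $W$ can bind only $x$.

## 6 Summary and outlook

A well-formed safe proof tree yields an SLDNF refutation whose answer agrees with the output of the tree on the variables of the query and of the initial substitution. Positive nodes pass a derivation forwards to their continuation, and negative nodes pass failure backwards from it. We have not treated Decker's converse construction (Satz 7.1.1) or his update algorithms (Satz 8.5.1). A natural next step is to check that both produce well-formed trees.
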